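\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bbm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\epsilon}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\interior}{int}

\begin{document}

\title{A short convergence proof for Galerkin approximations to optimization
problems in the space of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Rieger's theorem that constrained global optimization
problems in the space of convex bodies can be approximated by problems over
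polytopes with prescribed vertex normals.
A single pointwise inequality controls both the inner and the outer polytope
approximation of a convex body.
Together with the metric projection, it yields an error bound for approximation
inside an arbitrary convex container.
All three of Rieger's schemes then converge by the same subsequence argument,
with the original constants and without the assumption that the sets of
directions are nested.
\end{abstract}

\section{Introduction}

Many classical variational problems ask for an optimal convex body.
Newton's problem of minimal resistance is an early example, and the search for
the body of least volume among those of given constant width is another.
Minimizers are rarely available in closed form, so it is natural to pass to
finite-dimensional families of bodies and to ask whether the discrete
minimizers approach the true ones.

\medskip

One group of methods discretizes the support function.
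Truncated spectral expansions are used in \cite{Antunes}, and a planar scheme
that guarantees the convexity of the discrete shapes is given in \cite{Bogosel}.

A second group works with polytopes in $\mc{H}$-representation, i.e.\ with
intersections of half-spaces, see \cite{Lachand}.
A Galerkin theory for polytopes with fixed facet normals is developed in
\cite{Rieger:H}, and classes of polytopes with a joint affine parameterization
of facets and vertices are shown in \cite{Houska} to reach any given accuracy.

A third group takes the vertices as unknowns.
In \cite{Bartels} they are nodes of a finite element mesh.
Rieger \cite{Rieger:V} dispenses with the mesh by assigning an outer normal to
each point of the $\mc{V}$-representation, which turns admissibility into a
system of linear inequalities.
He bounds the approximation error of the resulting polytope spaces
\cite[Theorem 34]{Rieger:V} and proves, as his final result, the convergence
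of global minimizers for three discretizations of a constrained model problem
\cite[Theorem 47]{Rieger:V}.
They differ in whether the body $\hat{K}$ containing all competitors is
replaced with an inner polytope, left as it is, or replaced with an outer
polytope.

The proof in \cite{Rieger:V}, which is the only one we know of, derives the
inner error bound from properties of support functions and imports an outer
error bound and a stability theorem from \cite[Theorems 38 and 44]{Rieger:H}.
The hypotheses of the stability theorem are verified in
\cite[Lemmas 42--46]{Rieger:V} by way of six estimates between collections of
convex bodies and the Hausdorff convergence of three sequences of feasible sets.

\medskip

Here we prove the same theorem by a more direct route.
The inner and the outer error bound turn out to be two readings of one
inequality, the proof of which takes one line.
The three discretizations are covered by one construction, in which a body is
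mapped into the container by the metric projection and support points of the
image are selected.
The image need not be convex, but this does no harm.
Finally, we pass to the limit in the minimizers themselves, so the convergence
of the feasible sets becomes a consequence of the theorem instead of a
prerequisite.
We quote only two basic properties of the metric projection and Blaschke's
selection theorem.

Several ingredients have precedents.
The polytope spaces and the discrete problems are Rieger's, and so is the plan
of moving a body into the container before discretizing it, which he carries
out by intersecting the container with a parallel body
\cite[Lemmas 43 and 44]{Rieger:V}.
Nearest points have served in polytope approximation since \cite{Dudley} and
\cite{Bronshteyn}.
First-order bounds for outer approximation on a grid of directions are well
known, see \cite{Balashov} and the references given there, and inner and outer
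hulls generated by the same directions are studied in \cite{Graham}.
The passage to the limit is the usual recovery sequence argument from
$\Gamma$-convergence \cite{DalMaso}.

\medskip

In Section \ref{sec:background} we fix notation and describe the polytope spaces.
In Section \ref{sec:approximation} we prove the pointwise inequality and the
error bounds, and in Section \ref{sec:optimization} we deduce the convergence
theorem.

\section{Background and definitions}
\label{sec:background}

Our notation follows \cite{Rieger:V}.
We work in $\R^d$ with $d\ge2$, write $B_r(x)$ for closed Euclidean balls, and
write $\mc{K}^d$ for the collection of nonempty compact convex sets.
For nonempty compact $K,L\subset\R^d$ we put
\[\dist(K,L):=\max_{x\in K}\min_{y\in L}\|x-y\|,\quad
\dist_H(K,L):=\max\{\dist(K,L),\dist(L,K)\}\]
and $\dist(x,L):=\dist(\{x\},L)$.
Both $\dist$ and $\dist_H$ satisfy the triangle inequality.
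With $\|K\|:=\max_{x\in K}\|x\|$ we have $\diam K\le2\|K\|$.

The metric projection $p_L:\R^d\to L$ sends a point to its nearest point in
$L\in\mc{K}^d$.
By \cite[Sections 1.2 and 1.3]{Schneider}, all $x,x'\in\R^d$ and $y\in L$ satisfy
\begin{align}
&(x-p_L(x))^T(y-p_L(x))\le0,\label{obtuse}\\
&\|p_L(x)-p_L(x')\|\le\|x-x'\|.\label{nonexpansive}
\end{align}
We use Blaschke's selection theorem \cite[Theorem 1.8.7]{Schneider} in the
following form.

\begin{theorem}\label{thm:Blaschke}
Every sequence $(K_k)_k\subset\mc{K}^d$ with $\sup_k\|K_k\|<\infty$ has a
subsequence that converges w.r.t.\ $\dist_H$ to an element of $\mc{K}^d$.
\end{theorem}

A tuple of directions is a tuple $\bm{a}=(a_1,\ldots,a_N)\in\R^{d\times N}$ of
$N>1$ distinct unit vectors.
Its chordal covering radius is
\[\delta_{\bm{a}}:=\max_{u\in S^{d-1}}\min_{i\in\{1,\ldots,N\}}\|u-a_i\|.\]

\subsection{Overapproximation in $\mc{H}$-representation}

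The supporting half-spaces of $K\in\mc{K}^d$ with normals $a_1,\ldots,a_N$
intersect in
\[\Pi^\sharp_{\bm{a}}(K)
:=\{x\in\R^d:a_i^Tx\le\max_{y\in K}a_i^Ty\ \text{for all}\ i\},\]
which is a closed convex superset of $K$.

\subsection{Underapproximation in $\mc{V}$-representation}

For $\bm{x}=(x_1,\ldots,x_N)\in\R^{d\times N}$ let $\{\bm{x}\}:=\{x_1,\ldots,x_N\}$.
Rieger's parameter cone and polytope space are
\begin{align*}
&\mc{C}^\flat_{\bm{a}}:=\{\bm{x}\in\R^{d\times N}:
a_i^Tx_j\le a_i^Tx_i\ \text{for all}\ i\neq j\},\\
&\mc{P}^\flat_{\bm{a}}:=\{\co\{\bm{x}\}:\bm{x}\in\mc{C}^\flat_{\bm{a}}\}.
\end{align*}
The cone is closed.
In its interior all inequalities are strict, so $x_i$ is the only maximizer of
$x\mapsto a_i^Tx$ on $\co\{\bm{x}\}$, and $x_1,\ldots,x_N$ are distinct vertices.
This is the nondegeneracy from \cite[Theorem 15]{Rieger:V}, which motivates the
definition but is not needed below.
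Comparing convex combinations with equal weights, we see that
\begin{equation}\label{hull:continuous}
\dist_H(\co\{\bm{x}\},\co\{\bm{y}\})\le\max_i\|x_i-y_i\|
\quad\forall\,\bm{x},\bm{y}\in\R^{d\times N}.
\end{equation}

We allow the multivalued projector from \cite{Rieger:V} to act on any nonempty
compact set $S\subset\R^d$, convex or not, by setting
\[\Pi^\flat_{\bm{a}}(S)
:=\{\co\{\bm{x}\}:x_i\in\argmax_{x\in S}a_i^Tx\ \text{for all}\ i\}.\]
Such maximizers exist, and they satisfy $a_i^Tx\le a_i^Tx_i$ for all $x\in S$,
including $x=x_j$.
Hence $\Pi^\flat_{\bm{a}}(S)\neq\emptyset$, and every
$P\in\Pi^\flat_{\bm{a}}(S)$ satisfies
\begin{equation}\label{projector:facts}
P\in\mc{P}^\flat_{\bm{a}},\quad P\subset\co S
\quad\text{and}\quad S\subset\Pi^\sharp_{\bm{a}}(P).
\end{equation}

\section{Approximation and Galerkin sequences}
\label{sec:approximation}

If none of the directions $a_i$ separates a point from a convex body, then the
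point is relatively close to the body.

\begin{lemma}\label{lem:key}
For all $L\in\mc{K}^d$ and $x\in\Pi^\sharp_{\bm{a}}(L)$ we have
\[\dist(x,L)\le\delta_{\bm{a}}\max_{y\in L}\|x-y\|.\]
\end{lemma}

\begin{proof}
We may assume that $x\notin L$.
Let $p:=p_L(x)$ and $u:=(x-p)/\|x-p\|$.
Choose $i$ with $\|u-a_i\|\le\delta_{\bm{a}}$, and then $y\in L$ with
$a_i^Tx\le a_i^Ty$.
By \eqref{obtuse} and the choice of $y$ and $i$, we have
\[\dist(x,L)=u^T(x-p)\le u^T(x-y)\le(u-a_i)^T(x-y)\le\delta_{\bm{a}}\|x-y\|.\qedhere\]
\end{proof}

When $L$ is the body to be approximated, the lemma bounds the outer error.

\begin{corollary}\label{cor:outer}
If $\delta_{\bm{a}}<1$ and $K\in\mc{K}^d$, then $\Pi^\sharp_{\bm{a}}(K)\in\mc{K}^d$ and
\[\dist(\Pi^\sharp_{\bm{a}}(K),K)\le\frac{\delta_{\bm{a}}}{1-\delta_{\bm{a}}}\diam K.\]
\end{corollary}

\begin{proof}
Lemma \ref{lem:key} gives $\dist(x,K)\le\delta_{\bm{a}}(\dist(x,K)+\diam K)$ for
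every $x\in\Pi^\sharp_{\bm{a}}(K)$.
Solving for $\dist(x,K)$ yields the estimate, and with it the boundedness of
$\Pi^\sharp_{\bm{a}}(K)$.
\end{proof}

When $L$ is the approximating polytope, the lemma bounds the inner error.
We carry this out for polytopes confined to a given container $Q$.
No subset of $Q$ is closer to $K$ than $\dist(K,Q)$, so the first term in the
following bound cannot be avoided.

\begin{theorem}\label{thm:container}
Let $K,Q\in\mc{K}^d$.
Then every $P\in\Pi^\flat_{\bm{a}}(p_Q(K))$ satisfies
\[P\in\mc{P}^\flat_{\bm{a}},\quad P\subset Q\quad\text{and}\quad
\dist_H(K,P)\le\dist(K,Q)+\delta_{\bm{a}}\diam K.\]
\end{theorem}

\begin{proof}
Let $S:=p_Q(K)$ and $r:=\dist(K,Q)$.
By \eqref{nonexpansive} the set $S$ is compact with $\diam S\le\diam K$, and in
particular \eqref{projector:facts} applies.
Since $p_Q$ moves no point of $K$ by more than $r$, we have $\dist_H(K,S)\le r$.
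The convex sets $Q$ and $K+B_r(0)$ contain $S$ and hence $P$, which shows
$P\subset Q$ and $\dist(P,K)\le r$.

Let $x\in S$.
Then $x\in\Pi^\sharp_{\bm{a}}(P)$, and the ball $B_{\diam K}(x)$ contains $S$
and hence $P$.
Lemma \ref{lem:key} gives $\dist(x,P)\le\delta_{\bm{a}}\diam K$, and therefore
\[\dist(K,P)\le\dist(K,S)+\dist(S,P)\le r+\delta_{\bm{a}}\diam K.\qedhere\]
\end{proof}

The case $Q=K$ contains \cite[Theorem 34]{Rieger:V}.

\begin{corollary}\label{cor:inner}
If $K\in\mc{K}^d$ and $P\in\Pi^\flat_{\bm{a}}(K)$, then $P\subset K$ and
\[\dist_H(K,P)\le\delta_{\bm{a}}\diam K\le2\delta_{\bm{a}}\|K\|.\]
\end{corollary}

These bounds depend on $\bm{a}$ only through $\delta_{\bm{a}}$, so we need no
relation between successive tuples of directions.

\begin{definition}
A Galerkin sequence is a sequence $(\bm{a}_k)_k$ of tuples of directions such
that $\delta_{\bm{a}_k}\to0$ as $k\to\infty$.
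\end{definition}

\section{Global optimization in $\mc{K}^d$}
\label{sec:optimization}

Nonempty bounded collections $\mc{A},\mc{A}'\subset\mc{K}^d$ are compared by
means of
\[\mc{D}(\mc{A},\mc{A}'):=\sup_{K\in\mc{A}}\inf_{K'\in\mc{A}'}\dist_H(K,K').\]
The data of the model problem from \cite[Section 8]{Rieger:V} are a body
$\hat{K}\in\mc{K}^d$, a continuous objective $\Phi:\mc{K}^d\to\R$, and a
constraint $\Psi:\mc{K}^d\to(\R^m,\|\cdot\|_\infty)$ that is Lipschitz on bounded
collections.
The task is to minimize $\Phi$ over
\[\mc{M}:=\{K\in\mc{K}^d:\Psi(K)\le0,\ K\subset\hat{K}\},\]
which is assumed to be nonempty.
Vectors are compared componentwise, and $\mathbbm{1}:=(1,\ldots,1)^T\in\R^m$.

\medskip

Fix a Galerkin sequence $(\bm{a}_k)_k$.
A discretization is specified by containers $Q_k\in\mc{K}^d$ and tolerances
$\eps_k\ge0$, of which we require that
\begin{align}
&\dist(\hat{K},Q_k)+\delta_{\bm{a}_k}\diam\hat{K}\le\eps_k
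\quad\forall\,k\in\N,\label{large:enough}\\
&\lim_{k\to\infty}\dist(Q_k,\hat{K})=\lim_{k\to\infty}\eps_k=0.\label{small:enough}
\end{align}
The three discretizations in \cite{Rieger:V} are
\begin{itemize}
\item[a)] $Q_k\in\Pi^\flat_{\bm{a}_k}(\hat{K})$ and
$\eps_k=4\delta_{\bm{a}_k}\|\hat{K}\|$,
\item[b)] $Q_k=\hat{K}$ and $\eps_k=2\delta_{\bm{a}_k}\|\hat{K}\|$,
\item[c)] $Q_k=\Pi^\sharp_{\bm{a}_k}(\hat{K})$ and
$\eps_k=2\delta_{\bm{a}_k}\|\hat{K}\|$, where $\delta_{\bm{a}_k}<1$ for all $k$.
\end{itemize}
Each of them satisfies \eqref{large:enough} and \eqref{small:enough}.
In case a), Corollary \ref{cor:inner} gives $Q_k\subset\hat{K}$ and
$\dist(\hat{K},Q_k)\le2\delta_{\bm{a}_k}\|\hat{K}\|$.
Case b) is immediate.
In case c) we have $\dist(\hat{K},Q_k)=0$, and Corollary \ref{cor:outer} gives
$Q_k\in\mc{K}^d$ and $\dist(Q_k,\hat{K})\to0$.

\medskip

By \eqref{small:enough}, one ball contains $\hat{K}$ and all $Q_k$.
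Hence $\Psi$ is Lipschitz on
\[\mc{M}\cup\bigcup_{k\in\N}\{P\in\mc{P}^\flat_{\bm{a}_k}:P\subset Q_k\}.\]
We fix any Lipschitz constant $\ell>0$ on this collection and define the
discrete feasible sets
\[\mc{M}_k:=\{P\in\mc{P}^\flat_{\bm{a}_k}:\Psi(P)\le\ell\eps_k\mathbbm{1},\ P\subset Q_k\}.\]
The constant $\ell$ from \cite[Lemma 45]{Rieger:V} is a permissible choice,
because it is valid on a larger collection.
With this choice, cases a), b) and c) produce exactly the sets called
$\mc{M}^{\flat\flat}_k$, $\mc{M}^{\flat}_k$ and $\mc{M}^{\flat\sharp}_k$ in
\cite{Rieger:V}.

\medskip

Without the tolerance, the discrete problems can be infeasible for every $k$.

\begin{example}
Let $\hat{K}=B_1(0)$, let $v$ be a unit vector that occurs in none of the tuples
$\bm{a}_k$, and let $\Psi(K):=\dist_H(K,\{v\})$, so that $\mc{M}=\{\{v\}\}$.
In case a) we have $Q_k=\co\{\bm{a}_k\}\not\ni v$, and no polytope $P\subset Q_k$
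satisfies $\Psi(P)\le0$.
\end{example}

We can now prove the convergence theorem.
Applied to the discretizations a), b) and c), it gives the three parts of
\cite[Theorem 47]{Rieger:V}.

\begin{theorem}\label{thm:main}
Assume \eqref{large:enough} and \eqref{small:enough}, and let
$\Phi_k:\mc{K}^d\to\R$ be lower semicontinuous functions such that
\[\eta_k:=\sup_{P\in\mc{M}_k}|\Phi(P)-\Phi_k(P)|\to0\quad\text{as}\ k\to\infty.\]
Then $\mc{A}:=\argmin_{K\in\mc{M}}\Phi(K)$ and all
$\mc{A}_k:=\argmin_{P\in\mc{M}_k}\Phi_k(P)$ are nonempty, and
\[\lim_{k\to\infty}\mc{D}(\mc{A}_k,\mc{A})=0.\]
\end{theorem}

\begin{proof}
Let $K\in\mc{M}$.
Since $K\subset\hat{K}$, Theorem \ref{thm:container} and \eqref{large:enough}
provide polytopes $R_k(K)\in\mc{P}^\flat_{\bm{a}_k}$ with $R_k(K)\subset Q_k$ and
\begin{equation}\label{recovery}
\dist_H(K,R_k(K))\le\eps_k.
\end{equation}
Then $\Psi(R_k(K))\le\Psi(K)+\ell\eps_k\mathbbm{1}\le\ell\eps_k\mathbbm{1}$, so
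$R_k(K)\in\mc{M}_k$.
In particular, $\mc{M}_k$ is nonempty.
It is also compact, because by \eqref{hull:continuous} it is a continuous image
of the closed and bounded set
\[\{\bm{x}\in\mc{C}^\flat_{\bm{a}_k}:
\Psi(\co\{\bm{x}\})\le\ell\eps_k\mathbbm{1},\ \{\bm{x}\}\subset Q_k\}.\]
As $\Phi_k$ is lower semicontinuous, it follows that $\mc{A}_k\neq\emptyset$.

\medskip

Pick any $P_k\in\mc{A}_k$ for $k\in\N$.
Feasibility of $P_k$ implies
\begin{equation}\label{feasible}
\Psi(P_k)\le\ell\eps_k\mathbbm{1}\quad\text{and}\quad
\dist(P_k,\hat{K})\le\dist(Q_k,\hat{K}),
\end{equation}
and optimality of $P_k$ implies that for every $K\in\mc{M}$ we have
\begin{equation}\label{optimal}
\Phi(P_k)\le\Phi_k(P_k)+\eta_k\le\Phi_k(R_k(K))+\eta_k\le\Phi(R_k(K))+2\eta_k.
\end{equation}
By Theorem \ref{thm:Blaschke}, every subsequence of $(P_k)_k$ has a further
subsequence that converges to some $K^*\in\mc{K}^d$.
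We pass to the limit along it, using \eqref{small:enough}, \eqref{recovery} and
the continuity of $\Psi$, $\dist(\,\cdot\,,\hat{K})$ and $\Phi$.
Then \eqref{feasible} yields $K^*\in\mc{M}$, and \eqref{optimal} yields
$\Phi(K^*)\le\Phi(K)$ for all $K\in\mc{M}$.
Thus $K^*\in\mc{A}$.

This proves $\mc{A}\neq\emptyset$ and, since the first subsequence was arbitrary,
$\mc{D}(\{P_k\},\mc{A})\to0$.
The numbers $\mc{D}(\mc{A}_k,\mc{A})$ are finite, so we may choose the $P_k$ with
$\mc{D}(\{P_k\},\mc{A})\ge\frac12\mc{D}(\mc{A}_k,\mc{A})$, and the claim follows.
\end{proof}

Taking $\Phi=\Phi_k=0$ in Theorem \ref{thm:main} gives
$\mc{D}(\mc{M}_k,\mc{M})\to0$, while \eqref{recovery} gives
$\mc{D}(\mc{M},\mc{M}_k)\le\eps_k$.
This recovers the Hausdorff convergence of the feasible sets from
\cite[Lemma 46]{Rieger:V}.

\end{document}
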